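\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\Is}{\mathsf{I}}\newcommand{\Rs}{\mathsf{R}}\newcommand{\tp}{\mathsf{T}}
\newcommand{\Rc}{\mathcal{R}}\newcommand{\Ic}{\mathcal{I}}\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Am}{\mathbf{A}}\newcommand{\Bm}{\mathbf{B}}\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Ct}{\widetilde{\mathbf{C}}}\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}\newcommand{\Id}{\mathbf{I}}\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Om}{\mathbf{O}}\newcommand{\Rm}{\mathbf{R}}\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Tm}{\mathbf{T}}\newcommand{\Um}{\mathbf{U}}\newcommand{\Xm}{\mathbf{X}}
\newcommand{\ev}{\mathbf{e}}\newcommand{\gv}{\mathbf{g}}\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\xv}{\mathbf{x}}\newcommand{\yv}{\mathbf{y}}
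\newcommand{\zv}{\mathbf{z}}

\begin{document}

\title{A Short Proof of the Replica Formula for\\
Sparsely Sampled Invariant Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bernoulli-Gaussian vector passes through a random linear map, and a random
subset of the outputs is measured in Gaussian noise. Tulino, Caire, Verd\'u and
Shamai used the replica method to express the mutual information rate of this
model through the R-transform of the sensing matrix. We prove their formula,
including its rule for choosing among fixed points, at every signal-to-noise
ratio. The result holds for all unitarily or orthogonally invariant ensembles
whose spectrum converges together with its mean, and for matrices with iid
entries. The proof has two steps. An infinitesimal rotation shows that the
mean-square error of the measurements is an explicit concave function of the
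mean-square error of the signal. The tangent inequality for that function then
gives matching upper and lower bounds. Asymptotically free ensembles that are
neither invariant nor iid, such as randomized Fourier matrices, are not covered.
\end{abstract}

\begin{IEEEkeywords}
Compressed Sensing, Mutual Information, Random Matrices, R-Transform,
Adaptive Interpolation.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Model Setup}

We study the complex $n$-dimensional model of \cite{tcvs},
\begin{equation}\label{model}
\yv=\Am\Um\vv+\zv ,
\end{equation}
whose four ingredients are independent:
\begin{itemize}
\item $\vv$ has iid entries distributed as $V_0$, a circularly symmetric random
variable with $\rho=\E|V_0|^2\in(0,\infty)$. In \cite{tcvs}, $V_0$ is the
product of independent Bernoulli-$q$ and $\mathcal{CN}(0,\mathcal P_x)$
variables, and $\rho=q\mathcal P_x$;
\item $\zv$ has iid $\mathcal{CN}(0,1)$ entries;
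\item $\Am$ is diagonal, with iid Bernoulli-$p$ diagonal entries;
\item $\Um$ is an $n\times n$ random matrix.
\end{itemize}
Put $\Rm=\Um^\dagger\Am^\dagger\Am\Um$ and $\tau=\frac1n\tr$. We consider two
classes of ensembles.
\begin{itemize}
\item \emph{Invariant ensembles.} The matrices $\Om\Rm\Om^\tp$ and $\Rm$ have
the same law for every $\Om\in SO(n)$. The spectral distribution of $\Rm$
converges weakly in probability to a fixed law $\mu$, and
$\E\tau(\Rm)\to\int r\,d\mu(r)<\infty$. Unitary invariance is a special case.
\item \emph{iid ensembles.} The entries of $\sqrt n\,\Um$ are iid, with a fixed
real or complex law of mean zero and variance one. Here $\mu$ denotes the
Mar\v{c}enko--Pastur limit of the spectrum of $\Rm$.
\end{itemize}
The quantity of interest is
\begin{equation}\label{rate}
\Ic_1=\lim_{n\to\infty}\frac1n I(\vv;\yv|\Am,\Um).
\end{equation}
Information is measured in nats. We write $\|\cdot\|$ for the Euclidean and
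operator norms and $\|\cdot\|_F$ for the Frobenius norm. For
$Z\sim\mathcal{CN}(0,1)$, the mutual information and the minimum mean-square
error of the scalar channel $\sqrt\eta\,V_0+Z$ are denoted by $\Is(\eta)$ and
$\mmse(\eta)$. They satisfy $\Is'=\mmse$ \cite{gsv}.

\subsection{Existing results}

The main result of \cite{tcvs}, stated there as Claim 1, is a formula for
$\Ic_1$. Like the earlier formula of Takeda, Uda and Kabashima for binary
signals \cite{tuk}, it rests on the replica method and on the assumption of
replica symmetry.

The following proofs concern the real version of the model. Gaussian iid
matrices were treated by Reeves and Pfister \cite{rp} and by Barbier, Macris,
Dia and Krzakala \cite{bmdk}. The work closest to ours is that of Barbier,
Macris, Maillard and Krzakala \cite{bmmk}. It covers bounded signals and
products of iid matrices whose last factor is Gaussian. The proof interpolates
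in two parameters, integrates by parts in the Gaussian factor, and takes from
\cite{glm,bm} the concentration of the free energy and of the overlap. Li, Fan,
Sen and Wu \cite{lfsw} allow general invariant matrices under a high-temperature
condition, which confines the spectrum to a short interval. They compute two
moments of the partition function conditioned on the iterates of a message
passing algorithm. We know of no earlier proof for Haar-distributed $\Um$ at all
signal-to-noise ratios.

The proof below covers general invariant matrices with a single scalar
interpolation. It needs no message passing, moment computation, cavity argument
or spherical integral, and no concentration of the free energy. Its outside
ingredients are the derivative formulas for Gaussian channels, the $L^1$
Poincar\'e inequality and, for iid matrices, the Mar\v{c}enko--Pastur theorem.

Several of the ideas are borrowed. Pastur and Vasilchuk \cite{pv} differentiate
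the invariance of Haar measure to study resolvents, and we apply their
computation to a posterior covariance. Rotation identities also relate energy to
overlap in the recent solution of the orthogonally invariant Ising spin glass
\cite{oai}. For Gaussian iid matrices, a relation like that of
Theorem~\ref{th:relation} appears in \cite{bmdk}. Reading such a relation as a
Hamilton--Jacobi equation is due to Mourrat \cite{mourrat}. The paths of
Section~\ref{sec:bounds} and their Jacobian bound follow the adaptive
interpolation method \cite{bm,glm}. Controlling a posterior covariance through a
Gaussian side channel is a known device (see, e.g., \cite{eldan}), as is
Lindeberg replacement for iid matrices \cite{km}.

\subsection{Organization}

Section~\ref{sec:rate} states the formula, explains its scope and evaluates it
in special cases. Section~\ref{sec:bounds} derives matching upper and lower
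bounds at finite $n$. The remaining proofs and the standard facts that we quote
are in the Appendices.

\section{Mutual information rate}\label{sec:rate}

\subsection{The replica formula}

Let $\Rs\ge0$ have a law $\mu$ with finite mean. For $s\ge0$ define
\begin{equation}\label{param}
\eta_s=\frac{\E[\Rs/(1+s\Rs)]}{\E[1/(1+s\Rs)]},\qquad
w(s)=\E\Big[\frac{s}{1+s\Rs}\Big]=\frac{s}{1+s\eta_s}.
\end{equation}
The function $w$ increases strictly from $0$ to
$w_\infty=\E[1/\Rs]\in(0,\infty]$. The R-transform \cite{tv} of $\mu$ is given
on $(-w_\infty,0]$ by $\Rc(-w(s))=\eta_s$.

\begin{theorem}\label{th:main}
For invariant ensembles and for iid ensembles, the limit \eqref{rate} exists and
\begin{equation}\label{formula}
\Ic_1=\min\Big\{\Is(\eta)+\int_0^\chi\big(\Rc(-w)-\eta\big)\,dw\Big\},
\end{equation}
where the minimum is over the nonnegative solutions $(\eta,\chi)$
of\footnote{Continuing $\Rc$ through the inverse Stieltjes transform to
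$\chi\ge w_\infty$ adds no solutions. In that range $\chi\Rc(-\chi)\ge1$,
whereas $\eta\,\mmse(\eta)<1$.}
\begin{equation}\label{fixed}
\eta=\Rc(-\chi),\qquad \chi=\mmse(\eta).
\end{equation}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:main}. \end{IEEEproof}

Equations \eqref{formula}--\eqref{fixed} are the conclusion of
\cite[Claim 1]{tcvs}. The hypothesis is worded differently there: $\Rm$ is asked
to be free from deterministic Hermitian matrices. The derivation in \cite{tcvs}
evaluates the average over $\Rm$ by the Harish-Chandra--Itzykson--Zuber
integral, which is an average over unitary conjugations. Later work accordingly
states the conjecture for invariant ensembles \cite{bmmk,lfsw}.
Theorem~\ref{th:main} covers that class and every special case worked out in
\cite{tcvs}.

We do \emph{not} prove \eqref{formula} from asymptotic freeness alone. That
reading would include the case of the unitary DFT matrix $\mathbf F$, which
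\cite{tcvs} places outside its analysis and poses as a conjecture. Indeed, if
$\mathbf W$ is a uniform signed permutation matrix, then
$\Um=\mathbf W^\dagger\mathbf F\mathbf W$ produces asymptotic freeness \cite{af}
and gives the same mutual information as $\Um=\mathbf F$. Universality of this
kind is listed as an open problem in \cite[Sec.~4.5.3]{survey}.

\subsection{Variational form}

For $w,\chi\in[0,w_\infty)$ define
\begin{gather}
\psi(w)=w\,\Rc(-w),\\
\Phi(\chi)=\Is\big(\Rc(-\chi)\big)+\int_0^\chi\big(\Rc(-w)-\Rc(-\chi)\big)\,dw,
\qquad \Jc(\mu)=\inf_\chi\Phi(\chi).
\end{gather}

\begin{lemma}\label{lem:calc}
(a) The function $\psi$ is concave. If $\mu$ is supported in $[0,K]$, then
$\psi$ is smooth on $[0,w_\infty)$ and $0\le\psi'\le K$.

(b) The minimum in \eqref{formula} is attained and equals $\Jc(\mu)$. Moreover,
\begin{equation}\label{shannon}
\Jc(\mu)=\min_{0\le s\le\rho}
\Big\{\Is(\eta_s)+\E\log\frac{1+s\Rs}{1+s\eta_s}\Big\},
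\end{equation}
and the minimum over all $s\ge0$ is the same.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:calc}. \end{IEEEproof}

\subsection{Special Cases}

\subsubsection{iid entries}
Here $\Rc(-w)=p/(1+w)$. For $p>0$,
\[
\Ic_1=\min_{0<\eta\le p}\Big\{\Is(\eta)+p\log\frac p\eta+\eta-p\Big\}.
\]

\subsubsection{Haar-distributed $\Um$}
Here $\mu$ is Bernoulli-$p$ and $\eta_s=p/(1+(1-p)s)$. For $0<p<1$, equation
\eqref{shannon} becomes
\[
\Ic_1=\min_{0<\eta\le p}
\Big\{\Is(\eta)+p\log\frac p\eta+(1-p)\log\frac{1-p}{1-\eta}\Big\}.
\]

\subsubsection{Unitary $\Um$ without sampling}
Here $\Rm=\Id$ and $\eta_s=1$, so $\Ic_1=\Is(1)$.

For a Bernoulli-Gaussian signal, the information rate of the support is
$\Ic_1-\Ic_2$, where $\Ic_2$ is the rate given the support. Since $\Ic_2$ is
computed rigorously in \cite[Theorem 2]{tcvs}, the resulting lower bound on the
support recovery error rate no longer depends on the replica method for these
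ensembles.

\section{Bounds on the Mutual Information Rate}\label{sec:bounds}

For $\Sm\succeq0$ let $f(\Sm)=I(\vv;\Sm^{1/2}\vv+\zv)$. By sufficiency of the
matched filter, $I(\vv;\Hm\vv+\zv)=f(\Hm^\dagger\Hm)$ for any matrix $\Hm$.
Hence $I(\vv;\yv|\Am,\Um)=\E f(\Rm)$.

In this section $n\ge3$, and we make two assumptions that
Appendix~\ref{app:main} removes.
\begin{itemize}
\item The signal is \emph{regular}: $V_0=\varphi(g)$, where
$g\sim\mathcal{CN}(0,1)$ and $\varphi$ is smooth, bounded and Lipschitz.
\item $\Rm=\Om\Rm_0\Om^\tp$, where $\Om$ is uniform on $SO(n)$ and $\Rm_0$ is a
fixed singular Hermitian matrix with $0\preceq\Rm_0\preceq K\Id$.
\end{itemize}
The functions $\Rc$, $\psi$ and $\Phi$ now refer to the spectral distribution
$\mu_0$ of $\Rm_0$. Since $\Rm_0$ is singular, $w_\infty=\infty$. The letter $c$
denotes constants that depend only on $K$ and $\varphi$.

\subsection{A relation between two mean-square errors}

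For $0\le t\le1$ and $h\ge0$ define
\[
F(t,h)=\frac1n\E f(t\Rm+h\Id).
\]
We want $F(1,0)$, and we know that $F(0,h)=\Is(h)$. Let $\Mm$ be the error
covariance matrix of the posterior mean, given $\Om$, in the channel
$t\Rm+h\Id$. By Appendix~\ref{app:formulas}, $F$ is smooth for $h>0$, and
\begin{equation}\label{Fder}
\partial_hF=\E\tau(\Mm)\in[0,\rho],\qquad
\partial_tF=\E\tau(\Rm\Mm)\in[0,K\rho],\qquad \partial_h^2F\le0 .
\end{equation}
The two first derivatives are the mean-square errors of $\vv$ and of
$\Rm^{1/2}\vv$. The next result says that the former nearly determines the
latter. It is the only step of this section that uses invariance.

\begin{theorem}\label{th:relation}
Let $\Delta(t,h)=\partial_tF-\frac1t\psi(t\,\partial_hF)$. Then
\begin{equation}\label{relation}
\int_0^1\!\!\int_0^{K+1}|\Delta(t,h)|\,dh\,dt\le c\,n^{-1/8}.
\end{equation}
\end{theorem}
\begin{IEEEproof} See Appendix~\ref{app:relation}. \end{IEEEproof}

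We integrate this relation along paths. Let $0<\epsilon\le1$ and $\chi\ge0$, and
let $h$ be a $C^1$ function on $[0,1]$ with
\begin{equation}\label{path}
h(1)=\epsilon,\qquad h(0)=\epsilon+\Rc(-\chi),\qquad -K\le\dot h\le0 .
\end{equation}
Put $\chi_t=\partial_hF(t,h(t))$. The chain rule, and the substitution $w=t\chi$
in $\Phi$, give
\begin{align*}
F(1,\epsilon)&=\Is\big(\epsilon+\Rc(-\chi)\big)
+\int_0^1\Big[\frac{\psi(t\chi_t)}t+\dot h(t)\chi_t+\Delta(t,h(t))\Big]dt,\\
\Phi(\chi)&=\Is\big(\Rc(-\chi)\big)
+\int_0^1\Big[\frac{\psi(t\chi)}t+\dot h(t)\chi\Big]dt .
\end{align*}
Both $F(1,\cdot)$ and $\Is$ have slopes in $[0,\rho]$. Subtracting, we get
\begin{equation}\label{sumrule}
F(1,0)=\Phi(\chi)+\int_0^1
\Big[\frac{\psi(t\chi_t)-\psi(t\chi)}t+\dot h(t)(\chi_t-\chi)\Big]dt+\mathcal E,
\end{equation}
where $|\mathcal E|\le\rho\epsilon+\int_0^1|\Delta(t,h(t))|\,dt$.

Suppose that we have one such path for each $\epsilon$, and that
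\begin{equation}\label{expand}
\partial h(t)/\partial\epsilon\ge1\qquad\text{for all } t .
\end{equation}
Average the bound on $|\mathcal E|$ over $0<\epsilon\le n^{-1/16}$, and for each
$t$ change variables from $\epsilon$ to $h(t)$. By \eqref{relation}, the average
is at most $\rho n^{-1/16}+n^{1/16}c\,n^{-1/8}$. Some $\epsilon$ therefore has
\begin{equation}\label{small}
|\mathcal E|\le c\,n^{-1/16}.
\end{equation}

\subsection{Upper Bound}

\begin{theorem}\label{th:upper}
$F(1,0)\le\Jc(\mu_0)+c\,n^{-1/16}$.
\end{theorem}
\begin{IEEEproof}
Fix $\chi\ge0$, and take $\dot h(t)=-\psi'(t\chi)$ with $h(1)=\epsilon$. Since
\begin{equation}\label{average}
\int_0^1\psi'(t\chi)\,dt=\Rc(-\chi),
\end{equation}
this path satisfies \eqref{path}. It satisfies \eqref{expand} with equality. The
bracket in \eqref{sumrule} is nonpositive, because $\psi$ lies below its tangent
at $t\chi$. By \eqref{small}, $F(1,0)\le\Phi(\chi)+c\,n^{-1/16}$ for every
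$\chi$.
\end{IEEEproof}

\subsection{Lower Bound}

\begin{theorem}\label{th:lower}
$F(1,0)\ge\Jc(\mu_0)-c\,n^{-1/16}$.
\end{theorem}
\begin{IEEEproof}
Solve, backward from $h(1)=\epsilon$, the equation
\[
\dot h(t)=-\psi'\big(t\,\partial_hF(t,h(t))\big)=-\psi'(t\chi_t).
\]
The right side is smooth for $h>0$ and takes values in $[-K,0]$. Hence the
solution exists on $[0,1]$ and is differentiable in $\epsilon$. Since
$0\le\chi_t\le\rho$ and $\psi'$ is nonincreasing, \eqref{average} places
$h(0)-\epsilon$ between $\Rc(-\rho)$ and $\Rc(0)$. Thus \eqref{path} holds for
some $\chi\in[0,\rho]$, depending on $\epsilon$. Moreover,
\[
\frac{\partial h(t)}{\partial\epsilon}
=\exp\int_t^1u\,\psi''(u\chi_u)\,\partial_h^2F(u,h(u))\,du\ \ge1,
\]
as both second derivatives are nonpositive. This time the bracket in
\eqref{sumrule} is nonnegative, because $\psi$ lies below its tangent at
$t\chi_t$. For the $\epsilon$ of \eqref{small} we obtain
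$F(1,0)\ge\Phi(\chi)-c\,n^{-1/16}\ge\Jc(\mu_0)-c\,n^{-1/16}$.
\end{IEEEproof}

\section{Conclusion}

For invariant ensembles, the formula of \cite{tcvs} follows from one relation
between mean-square errors and from the concavity of $w\Rc(-w)$. The iid case
follows by comparison with Gaussian entries. The scalar channel enters as the
boundary value $F(0,h)$, so no decoupling principle is needed. The rule of
choosing the fixed point of least free energy comes out of the two bounds,
whatever the number of fixed points.

The symmetry of the signal serves only to center it and to discard the
pseudo-covariance $\Ct$ in Appendix~\ref{app:relation}. In the real model of
\cite{tuk,bmmk,lfsw} there is no pseudo-covariance. Applied to $2f$ and $2\Is$,
the same proof gives the real formula for every signal of finite variance. The
DFT case remains open. For it, what is missing is a substitute for
Theorem~\ref{th:relation}.

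\appendices

\section{Proof of Theorem \ref{th:main}}\label{app:main}

By Lemma~\ref{lem:calc}(b), we must show that $\frac1n\E f(\Rm)\to\Jc(\mu)$.

\textbf{Continuity:}
Let $0\preceq\Sm\preceq\Sm'$. The channel $\Sm'$ is equivalent to the pair of
channels $\Sm$ and $\Sm'-\Sm$ with independent noises. Mutual information is
subadditive over such a pair, and
$f(\Bm)\le\log\det(\Id+\rho\Bm)\le\rho\tr\Bm$. Hence
\begin{equation}\label{lipS}
0\le f(\Sm')-f(\Sm)\le\rho\tr(\Sm'-\Sm).
\end{equation}

Next let $V,V'$ be coupled centered signal variables, with variances
$\rho,\rho'$ and $\E|V'-V|^2=d^2>0$. Split the noise into independent parts of
variances $1/(1+d)$ and $1/(1+1/d)$. Add the first part to $\Sm^{1/2}\vv$ and
the second to $\Sm^{1/2}(\vv'-\vv)$. The two outputs sum to
$\Sm^{1/2}\vv'+\zv$. Data processing, subadditivity and \eqref{lipS} give
\begin{equation}\label{lipV}
f_{V'}(\Sm)\le f_V\big((1+d)\Sm\big)+f_{V'-V}\big((1+1/d)\Sm\big)
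\le f_V(\Sm)+d(\rho+1+d)\tr\Sm .
\end{equation}
The same holds with $(V,\rho)$ and $(V',\rho')$ exchanged.

The case $n=1$ of \eqref{lipV}, together with $\eta_s\le\E\Rs$, shows that
$\Jc(\mu)$ is continuous under $L^2$ convergence of the signal. By
\eqref{shannon}, it is also continuous in $\mu$ for the Wasserstein distance
$W_1$. Indeed, the functions $r/(1+sr)$, $1/(1+sr)$ and $\log(1+sr)$ are
Lipschitz in $r\ge0$, uniformly in $s\le\rho$, and the denominator in
\eqref{param} is at least $1/(1+\rho\E\Rs)$.

\textbf{Reduction to regular signals:}
By circular symmetry, $V_0$ can be realized as $a(|g|)\,g/|g|$ for a function
$a$ with $\E\,a(|g|)^2=\rho$. Approximating $a$ by smooth functions with compact
support in $(0,\infty)$ gives regular, circularly symmetric signals that
converge to $V_0$ in $L^2$. Since $\E\tau(\Rm)$ stays bounded as $n\to\infty$,
inequality \eqref{lipV} and the continuity of $\Jc$ let us assume that $V_0$ is
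regular.

\textbf{Invariant ensembles:}
Fix $K$. Form $\Rm_0\preceq\Rm$ by capping the eigenvalues of $\Rm$ at $K$ and
setting a smallest one to zero. Let $\mu_0$ be its spectral distribution. By
invariance, $\E f(\Rm)=\E f(\Om\Rm\Om^\tp)$ for an independent uniform $\Om$.
Conditioning on $\Rm$ and applying \eqref{lipS} and Theorems~\ref{th:upper}
and~\ref{th:lower}, we obtain
\[
\Big|\frac1n\E f(\Rm)-\E\Jc(\mu_0)\Big|
\le\rho\,\E\tau(\Rm-\Rm_0)+c\,n^{-1/16}.
\]
As $n\to\infty$, $\mu_0$ converges weakly in probability to the law $\mu_K$ of
$\min\{\Rs,K\}$. On the compact set of laws on $[0,K]$ the function $\Jc$ is
continuous and bounded, so $\E\Jc(\mu_0)\to\Jc(\mu_K)$. The right side tends to
$\rho\,\E(\Rs-K)_+=\rho\,W_1(\mu_K,\mu)$. Letting $K\to\infty$ proves the claim.

\textbf{iid ensembles:}
Suppose first that the entries are Gaussian, with any covariance between their
real and imaginary parts. Then $\Um\Om^\tp$ has the law of $\Um$, and
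$\E\tau(\Rm)=p=\E\Rs$. By the Mar\v{c}enko--Pastur theorem
\cite[Ch.~3]{bs}, the spectrum of $\Rm$ converges to $\mu$. This ensemble is
therefore invariant.

For general entries, condition on $\Am$ and put $\Hm=\Am\Um$. With $P$ the law
of $\vv$,
\[
f(\Hm^\dagger\Hm)=-n-\E\log\int e^{-\|\zv+\Hm(\vv-\vv')\|^2}\,P(d\vv').
\]
Move one entry $H_{ab}$ at unit speed in any complex direction. The exponent is
quadratic in that entry. Its first two derivatives have absolute value at most
$2|z_a'||v_b-v_b'|$ and $2|v_b-v_b'|^2$, where $\zv'=\yv-\Hm\vv'$. The
derivatives of the logarithm are polynomials in posterior moments of these two
derivatives. When $\vv'$ is drawn from the posterior, $(\vv',\yv)$ has the law
of $(\vv,\yv)$, so $z_a'\sim\mathcal{CN}(0,1)$. The signal is bounded, so
H\"older's inequality bounds the first three derivatives of $f(\Hm^\dagger\Hm)$
by a constant $c$, uniformly in $\Hm$ and $n$.

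The second-order Taylor expansion at $H_{ab}=0$ thus has remainder at most
$c\min\{|H_{ab}|^2,|H_{ab}|^3\}$. Replace the entries $\xi$ of $\sqrt n\,\Um$,
one at a time, by centered Gaussians $\xi'$ with the same real $2\times2$
covariance. The expected Taylor polynomials agree. Hence $\frac1n\E f(\Rm)$
changes in total by at most
\[
c\,\E\min\{|\xi|^2,|\xi|^3/\sqrt n\}+c\,\E|\xi'|^3/\sqrt n ,
\]
which tends to zero by dominated convergence. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:calc}}\label{app:calc}

(a) By \eqref{param}, $\psi(w(s))=\E[s\Rs/(1+s\Rs)]$. Hence, for $s>0$,
\[
\psi'(w(s))=\frac{\E[\Rs(1+s\Rs)^{-2}]}{\E[(1+s\Rs)^{-2}]}.
\]
This is the mean of $\Rs$ under $\mu$ reweighted by $(1+sr)^{-2}$. Its
derivative in $s$ is $-2$ times the covariance of $\Rs$ and $\Rs/(1+s\Rs)$ under
that law. Both are increasing functions of $\Rs$, so the covariance is
nonnegative and $\psi$ is concave. If $\Rs\le K$, the mean lies in $[0,K]$. In
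that case $w$ is smooth near $[0,\infty)$ with $w'>0$, so $\psi$ is smooth.

(b) By (a), $\eta(\chi)=\Rc(-\chi)=\psi(\chi)/\chi$ is nonincreasing. For
$\chi>0$,
\[
\Phi'(\chi)=\eta'(\chi)\,\delta(\chi),\qquad
\delta(\chi)=\mmse(\eta(\chi))-\chi .
\]
The function $\delta$ is continuous, $\delta(0)>0$, and its zeros are the
solutions of \eqref{fixed}. Comparison with the best linear estimator gives
\[
\delta(w(s))\le\frac{\rho}{1+\rho\eta_s}-\frac{s}{1+s\eta_s},
\]
which is negative for $s>\rho$. So the zeros form a nonempty compact subset of
$[0,w(\rho)]$. From a point with $\delta>0$, move right to the nearest zero.
From a point with $\delta<0$, move left to the nearest zero. Neither move
increases $\Phi$, so its infimum is attained at a zero. This proves the first
assertion. The others follow from
\[
\int_0^{w(s)}\big(\Rc(-w)-\eta_s\big)\,dw=\E\log\frac{1+s\Rs}{1+s\eta_s},
\]
whose two sides vanish at $s=0$ and have derivative $-w(s)\,d\eta_s/ds$.
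\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:relation}}\label{app:relation}

Fix $0<t\le1$ and $0<h\le K+1$. Let $\Sm=t\Rm+h\Id$ and
$\yv=\Sm^{1/2}\vv+\zv$, and define
\[
\ev=\vv-\E[\vv|\yv,\Om],\qquad \Cm=\E[\ev\ev^\dagger|\yv,\Om],\qquad
\Ct=\E[\ev\ev^\tp|\yv,\Om],\qquad \Mm=\E[\Cm|\Om].
\]
Multiplying $(\vv,\zv)$ by $i$ preserves its law and multiplies $\ev$ by $i$.
Hence $\E[\Ct|\Om]=0$. Put $N=\|\Cm\|_F^2+\|\Ct\|_F^2$. By \eqref{complexder},
\begin{equation}\label{kappa}
\kappa:=1+\frac1n\E N=1-\partial_h^2F .
\end{equation}

\textbf{Step 1 (a resolvent with the right trace):}
Let $\chi=\partial_hF=\E\tau(\Mm)$. The spectrum of $\Sm$ is not random. By
\eqref{sandwich},
\[
0<\mmse(2K+1)\le\chi\le\tau\big((\Sm+\rho^{-1}\Id)^{-1}\big).
\]
So there is a nonrandom $\lambda\in[1/\rho,1/\chi]$ such that
\[
\Tm=\Sm+\lambda\Id,\qquad \Gm=\Tm^{-1}\qquad\text{satisfy}\qquad
\tau(\Gm)=\chi .
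\]
In particular $\|\Tm\|,\|\Gm\|\le c$ and $\E\tau(\Gm\Mm)\ge1/c$. For
$s=t/(h+\lambda)$ we have $w(s)=t\chi$. Therefore
$\psi(t\chi)=1-w(s)/s=1-(h+\lambda)\chi$, and \eqref{Fder} gives
\begin{equation}\label{tDelta}
\E\tau(\Tm\Mm)=1+t\Delta .
\end{equation}

\textbf{Step 2 (concentration of traces):}
Let $\Bm$ be a function of $\Om$ with $\|\Bm\|\le c$. We claim that
\begin{equation}\label{conc1}
\E|\tau(\Bm\Cm)-\tau(\Bm\Mm)|+\E|\tau(\Bm\Ct)|\le c\,n^{-1/4}\kappa .
\end{equation}
Fix $\Om$ and identify $\mathbb C^n$ with $\mathbb R^{2n}$. Let $Q$ be the real
or imaginary part of $\ev^\dagger\Bm\ev$ or of $\ev^\tp\Bm\ev$. Its gradient in
$\ev$ is $L\ev$, where $L$ is real symmetric and $\|L\|\le c$. Through
$v_j=\varphi(g_j)$, $Q$ is a smooth function of the Gaussian vector $(\gv,\zv)$.
With $\Gamma$ as in \eqref{Gamma}, equation \eqref{realder} gives
\[
d\ev=(\Id-\Gamma\Sm)\,d\vv-\Gamma\Sm^{1/2}d\zv,\qquad\text{so}\qquad
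\|\nabla_{\gv,\zv}Q\|\le c\,(\|\ev\|+\|\Gamma L\ev\|).
\]
Here $\|\ev\|^2\le cn$. Given $\yv$, the vector $\ev$ has real covariance
$\Gamma/2$, and so
\[
\E\big[\|\Gamma L\ev\|^2\,\big|\,\yv,\Om\big]
=\tfrac12\|\Gamma L\Gamma^{1/2}\|_F^2\le c\|\Gamma\|_F^3\le cN^{3/2}.
\]
Apply \eqref{poincare} in $(\gv,\zv)$, average over $\Om$, and use Jensen's
inequality:
\[
\E\big|Q-\E[Q|\Om]\big|\le c\big(\sqrt n+\E N^{3/4}\big)\le c\,(n\kappa)^{3/4}.
\]
Replacing $Q$ by $\E[Q|\yv,\Om]$ cannot increase the left side. Dividing by $n$
and using $\kappa\ge1$ proves \eqref{conc1}.

Now let $\Om$ move along $e^{\theta\Xm}\Om$, with $\Xm$ real and antisymmetric.
At $\theta=0$, both $\Sm$ and $\Tm$ have derivative
$[\Xm,\Tm]=\Xm\Tm-\Tm\Xm$. By \eqref{complexder} and $\|\Mm\|\le\rho$, the
derivatives of $\tau(\Mm)$ and $\tau(\Tm\Mm)$ have absolute value at most
$c\|\Xm\|_F(1+\E[N|\Om]/n)$. By \eqref{poincare} on $SO(n)$, each of these
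traces is within $c\,n^{-1/2}\kappa$ of its mean in $L^1$. Together with
\eqref{tDelta} and \eqref{conc1}, this yields
\begin{equation}\label{conc2}
\E|\tau(\Cm)-\chi|+\E|\tau(\Tm\Cm)-1-t\Delta|\le c\,n^{-1/4}\kappa .
\end{equation}

\textbf{Step 3 (rotation):}
The same motion preserves the law of $\Om$, so it does not change the matrix
$\E[\Gm\Mm]$. Differentiate at $\theta=0$, using \eqref{complexder} and
$[\Xm,\Tm]^\tp=[\Xm,\Tm^\tp]$:
\begin{equation}\label{ward}
\E\Big\{[\Xm,\Gm]\Mm-\Gm\Cm[\Xm,\Tm]\Cm
-\Gm\Ct[\Xm,\Tm^\tp]\Ct^\dagger\Big\}=0 .
\end{equation}
Take $\Xm=\Xm_{ab}=\mathbf E_{ab}-\mathbf E_{ba}$, where $\mathbf E_{ab}$ are
the matrix units. Sum the $(a,b)$ entry of \eqref{ward} over $a,b$, and divide
by $n^2$. Each of the six resulting terms is evaluated by
\[
\frac1{n^2}\sum_{a,b}(\Bm_1\Xm_{ab}\Bm_2)_{ab}
=\tau(\Bm_1)\tau(\Bm_2)-\frac1{n^2}\tr(\Bm_1\Bm_2^\tp).
\]
In each case $|\tr(\Bm_1\Bm_2^\tp)|\le\|\Bm_1\|_F\|\Bm_2\|_F\le c(n+N)$. Since
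$\tau(\Gm)\,\E\tau(\Mm)=\chi^2$ and $\tau(\Gm\Cm\Tm)=\tau(\Cm)$, we obtain
\begin{align*}
\Big|\E\Big\{\tau(\Gm\Mm)-\chi^2&-\tau(\Gm\Cm)\tau(\Tm\Cm)+\tau(\Cm)^2\\
&-\tau(\Gm\Ct)\tau(\Tm^\tp\Ct^\dagger)
+\tau(\Tm^\tp\Gm\Ct)\tau(\Ct^\dagger)\Big\}\Big|\le\frac{c\kappa}n .
\end{align*}
Every normalized trace here is bounded by $c$, because $\|\ev\|^2\le cn$. At a
cost of $c\,n^{-1/4}\kappa$, inequality \eqref{conc1} removes the last two
products. At the same cost, \eqref{conc2} replaces $\tau(\Cm)^2$ by $\chi^2$ and
$\tau(\Tm\Cm)$ by $1+t\Delta$. Since $\E\tau(\Gm\Cm)=\E\tau(\Gm\Mm)$, what
remains is $-t\Delta\,\E\tau(\Gm\Mm)$. By Step 1,
\[
t|\Delta|\le c\,n^{-1/4}\kappa .
\]

Finally, \eqref{Fder} and \eqref{kappa} give
$\int_0^{K+1}\kappa\,dh\le K+1+\rho$. Also $|\Delta|\le K\rho$, by \eqref{Fder}
and Lemma~\ref{lem:calc}(a). Hence
\[
\int_0^{K+1}|\Delta|\,dh\le c\min\{1,\,n^{-1/4}/t\}\le c\,n^{-1/8}t^{-1/2}.
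\]
Integrating over $t$ proves \eqref{relation}. \hfill$\blacksquare$

\section{Useful formulas}\label{app:formulas}

\textbf{Gaussian channels:}
Let $\xv$ be a bounded real random vector, observed as
$\yv=\Sm^{1/2}\xv+\zv$ with $\Sm\succ0$ and standard real Gaussian noise. Let
$\Gamma=\operatorname{Cov}(\xv|\yv)$. Then $I(\xv;\yv)$ and $\E\Gamma$ are
smooth in $\Sm$. Writing $D_\Xm$ for the derivative in a symmetric direction
$\Xm$, we have \cite{gsv,pp,rpd}
\begin{equation}\label{realder}
\frac{\partial\,\E[\xv|\yv]}{\partial\yv}=\Gamma\Sm^{1/2},\qquad
D_\Xm I(\xv;\yv)=\tfrac12\tr(\Xm\,\E\Gamma),\qquad
D_\Xm\E\Gamma=-\E[\Gamma\Xm\Gamma].
\end{equation}
To recall the reason for the last identity, take $\Xm\succeq0$. Passing to
$\Sm+\theta\Xm$ adds the observation $\sqrt\theta\,\Xm^{1/2}\xv+\zv'$. This
moves the posterior mean by $\sqrt\theta\,\Gamma\Xm^{1/2}\zv'+O(\theta)$ in
$L^2$, and $\E\Gamma$ drops by the covariance of that move.

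For the complex channel take
$\xv=\sqrt2(\operatorname{Re}\vv,\operatorname{Im}\vv)$. In terms of the
posterior covariance $\Cm$ and pseudo-covariance $\Ct$ of $\vv$, the matrix
$\Gamma$ is the real-linear map
\begin{equation}\label{Gamma}
\Gamma\uv=\Cm\uv+\Ct\bar\uv,\qquad
\|\Gamma\|_F^2=2\big(\|\Cm\|_F^2+\|\Ct\|_F^2\big).
\end{equation}
Let $\Mm=\E\Cm$. Taking complex-linear parts in \eqref{realder} gives, for
Hermitian $\Xm$,
\begin{equation}\label{complexder}
D_\Xm f=\tr(\Xm\Mm),\qquad
D_\Xm\Mm=-\E\big[\Cm\Xm\Cm+\Ct\Xm^\tp\Ct^\dagger\big].
\end{equation}
Comparison with the stronger channel $\|\Sm\|\Id$, and with the best linear
estimator, gives
\begin{equation}\label{sandwich}
\mmse(\|\Sm\|)\,\Id\preceq\Mm\preceq(\Sm+\rho^{-1}\Id)^{-1}.
\end{equation}

\textbf{The $L^1$ Poincar\'e inequality:}
Consider either the standard Gaussian measure in any dimension, with $k=1$, or
the uniform measure on a compact connected Riemannian manifold of Ricci
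curvature at least $k>0$. Every smooth bounded real function $\phi$ satisfies
\begin{equation}\label{poincare}
\E|\phi-\E\phi|\le\sqrt{2\pi/k}\;\E\|\nabla\phi\| .
\end{equation}
This is the Gaussian isoperimetric inequality of \cite{bl} integrated over the
level sets of $\phi$. For $SO(n)$ with the Frobenius metric, $k=(n-2)/4$
\cite[Ch.~5]{meckes}.

\end{document}
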